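# Approximate Parametric Multi-Terminal Flows: A Lower Bound with Exponent 1/ε²

Claude

*Autonomous unpublished manuscript*

## Abstract

In an undirected network with $k$ parametric capacities, the maximum flow between two vertices is determined by $2^k$ extreme flows, in which each parametric capacity is $0$ or $\infty$. We ask how much of this information remains necessary when a relative error $\varepsilon$ is tolerated. The number of vertices is unrestricted, and any data structure is allowed.

We show that $2^{(1-o(1))k}$ bits are needed when $\varepsilon=o(1/\sqrt k)$. For $1/\sqrt k\le\varepsilon\le 1/288$, at least $\frac12(2\varepsilon^2k)^{c/\varepsilon^2}$ bits are needed, where $c>0$ is an absolute constant. Hence no bound of the form $g(\varepsilon)\,k^{O(1)}$ is possible, either for data structures or for vertex cut sparsifiers. When $k$ commodities are routed simultaneously, every fixed approximation factor smaller than $2$ requires $2^{\Omega(k)}$ bits.

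**Keywords:** Multi-Terminal Flows, Parametric Flows, Min-Cut, Vertex Sparsifiers, Hyperplane Arrangements, Lower Bounds

## 1 Introduction

In 1961, Gomory and Hu [11] proved that a single weighted tree records the maximum flows between all pairs of vertices of an undirected network. Elmaghraby [9] then studied how this tree reacts when one capacity varies. In 2003, Berthomé, Diallo and Ferreira [5] treated $k$ varying capacities. They showed that $2^k$ trees suffice, one for each way of deleting or contracting the parametric edges. For a fixed pair of vertices, the network is thus replaced by a table of $2^k$ numbers, however large it was.

Such a table is practical only for small $k$, and one would like to compress it. This question has been studied for the closely related table of minimum cuts between subsets of $k$ terminals [12]. Exact representations need exponential size [15, 17], even for planar networks [14]. However, these hard networks are quasi-bipartite or planar, and both classes have representations of size polynomial in $k$ and $1/\varepsilon$ once a relative error $\varepsilon$ is allowed [1, 6, 13]. One could therefore hope that a small error removes the exponential dependence in every network.

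This paper shows that it does not. Our main result is a lower bound of
$$\tfrac12\,(2\varepsilon^2k)^{c/\varepsilon^2}\ \text{ bits}\qquad\text{for } 1/\sqrt k\le\varepsilon\le1/288,$$
which is $k^{\Omega(1/\varepsilon^2)}$ for small fixed $\varepsilon$. For $\varepsilon=o(1/\sqrt k)$ we obtain $2^{(1-o(1))k}$ bits, so in this range even the base $2$ in the bound of [5] cannot be lowered. These bounds hold for a single pair of vertices, and hence for all pairs. They assume nothing about the form of the representation or the time spent on it.

Both bounds come from one construction, whose vertices are the cells of a hyperplane arrangement. Each hyperplane controls one extreme flow, and it can be weakened without disturbing the flows controlled by the others.

Sec. 2 gives the definitions and reviews the earlier bounds. Sec. 3 presents the construction and treats small errors. Sec. 4 treats larger errors, cut sparsifiers and simultaneous flows. Sec. 5 states what remains open.

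## 2 Definitions and Preliminaries

### 2.1 Definitions

A *parametric network* is a finite undirected graph with two vertices $s,t$ and $k$ distinguished edges $e_1,\dots,e_k$. The edge $e_l$ has a variable capacity $\lambda_l$. All other edges have fixed nonnegative capacities. We write $f(\lambda)$ for the maximum flow from $s$ to $t$.

A vector $\xi\in\{0,\infty\}^k$ is an *extreme setting*, and $f(\xi)$ is an *extreme flow*. The result of [5] can be written
$$f(\lambda)=\min_{\xi\in\{0,\infty\}^k}\Big(f(\xi)+\sum_{l:\ \xi_l=0}\lambda_l\Big).$$
Approximating the extreme flows within a given factor is therefore equivalent to approximating $f$ everywhere within that factor.

We call a network *normalized* if all its extreme flows lie in $[1,2]$. Restricting to such networks ensures that our bounds do not come from the cost of writing very large or very small numbers.

**Definition 1** *An $\varepsilon$-summary scheme of length $B$ consists of an encoder and a decoder. The encoder maps each normalized network with $k$ parametric edges to a string of $B$ bits. Given only this string and an extreme setting $\xi$, the decoder returns a number in $[f(\xi),(1+\varepsilon)f(\xi)]$. The smallest possible length is denoted by $B(k,\varepsilon)$.*

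Rounding each extreme flow gives
$$B(k,\varepsilon)\le 2^k\,\lceil\log_2(2+1/\varepsilon)\rceil. \tag{1}$$
The function $B(k,\varepsilon)$ is nondecreasing in $k$, since a parametric edge leading to a new vertex of degree one changes no flow.

We use the following standard counting argument.

**Lemma 1** *Let $\Lambda$ be a set of extreme settings and let $\theta\le2$. Suppose that for every $U\subseteq\Lambda$ there is a normalized network with $f\ge\theta$ on $U$ and $f\le\theta-2\varepsilon$ on $\Lambda\setminus U$. Then $B(k,\varepsilon)\ge|\Lambda|$.*

**Proof:** Since $(1+\varepsilon)(\theta-2\varepsilon)<\theta$, the decoder's answer on $\xi\in\Lambda$ is at least $\theta$ exactly when $\xi\in U$. The $2^{|\Lambda|}$ networks therefore have distinct encodings. □

### 2.2 Sparsifiers and earlier bounds

The most studied summaries are themselves networks. Given a network with a set of terminals, a *cut sparsifier of quality $q$* is a network on the same terminals, possibly with other vertices. For every bipartition of the terminals, its minimum separating cut must be between $1$ and $q$ times the original one. A *flow sparsifier* preserves all multicommodity flows between the terminals in the same sense.

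Andoni, Gupta and Krauthgamer [1] obtained quality $1+\varepsilon$ with $\mathrm{poly}(k/\varepsilon)$ vertices for quasi-bipartite networks. For cuts, the size was reduced to $\tilde O(k/\varepsilon^2)$ in [13]. Chen and Tan [6] obtained size $k\cdot\mathrm{poly}(\log k/\varepsilon)$ for cuts in planar networks. For general networks, Chuzhoy [8] achieved constant quality with a size that depends on the capacities.

The closest earlier lower bound is also due to Chen and Tan [6]. They showed that cut sparsifiers of quality $1+\varepsilon$ may need $k^{\tilde\Omega(1/\varepsilon)}$ vertices if they must be obtained by contraction. Their networks are quasi-bipartite, so they have small sparsifiers of another kind and give no bound on $B(k,\varepsilon)$. The lower bound of Chen, Tan and Yang [7] for flow sparsifiers also concerns contractions.

For arbitrary submodular functions, Balcan and Harvey [2] proved strong lower bounds by constructing matroids whose ranks can be chosen freely on a large family of sets. We need a similar freedom, but inside the much smaller class of functions that arise from networks.

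Our construction uses three known ideas. Cuts are certified by vector fields, as in Strang's continuous maximum flows [18]. A space is turned into a graph by cutting it along hypersurfaces, as in the graph models of Bao et al. [3]. Many nearly orthogonal directions share one space, as in the induced matchings of Fischer et al. [10].

## 3 Prescribing the extreme flows

In this section, we show that exponentially many extreme flows can be chosen independently within an interval of relative width of order $1/\sqrt k$. Sec. 3.1 builds the network, Sec. 3.2 derives the bound, and Sec. 3.3 gives a numerical example.

### 3.1 The network of an arrangement

Let $\mu$ be the probability measure on $\mathbb R^d$ with density $\rho(\omega)=2^{-d}e^{-\|\omega\|_1}$. Let $\sigma(\omega)\in\{\pm1\}^d$ be the vector of signs of the coordinates of $\omega$. Under $\mu$, these signs are independent and uniform. Almost everywhere,
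$$\nabla\rho=-\rho\,\sigma. \tag{2}$$

Fix $0\le\delta<1$ and a nonempty set $X\subseteq\{\pm1\}^d$ such that
$$|\langle x,y\rangle|\le\delta d\qquad\text{for all distinct }x,y\in X. \tag{3}$$
The hyperplanes $x^\perp$, $x\in X$, are distinct, and they divide $\mathbb R^d$ into finitely many *cells*. Two adjacent cells share a *facet* $F$, which lies in exactly one hyperplane $x_F^\perp$. The weight of $F$ is the surface integral
$$|F|=\frac1{\sqrt d}\int_F\rho .$$

The total weight $p$ of the facets in $x^\perp$ is the density at $0$ of the random variable $\langle x,\omega\rangle$. This variable has characteristic function $(1+u^2)^{-d}$. Thus $p$ does not depend on $x$, and
$$p=\frac1{2\pi}\int_{\mathbb R}\frac{du}{(1+u^2)^d}\ \ge\ \frac1{2\pi}\int_{\mathbb R}e^{-du^2}\,du\ \ge\ \frac1{4\sqrt d}. \tag{4}$$

Choose a number $c_x\in[\delta,1]$ for each $x\in X$. The *cell graph* has one vertex for each cell. For each facet $F$, it has an edge of capacity $c_{x_F}\,d\,|F|$ between the two cells sharing $F$.

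We identify a set $S$ of cells with its union. We write $\partial S$ for the set of facets between $S$ and its complement, and $c(\partial S)$ for their total capacity.

**Lemma 2** *Let $S$ be a set of cells. For $F\in\partial S$, let $\nu_F\in\{x_F,-x_F\}$ point into $S$. Then, for every $y\in\mathbb R^d$,*
$$\int_S\langle y,\sigma\rangle\,d\mu=\sum_{F\in\partial S}\langle y,\nu_F\rangle\,|F|.$$

**Proof:** The field $\rho y$ is Lipschitz and decays exponentially, so the divergence theorem applies to it on $S$. By (2), its divergence is $-\langle y,\sigma\rangle\rho$. The inward unit normal on $F$ is $\nu_F/\sqrt d$. □

For an integrable function $h$ on $\mathbb R^d$, define its *excess*
$$\Gamma(h)=\max_S\Big(\int_Sh\,d\mu-c(\partial S)\Big),$$
where $S$ ranges over the sets of cells. If $h$ describes supplies and demands, the excess is the amount that the cell graph cannot transport.

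**Lemma 3** *For $y\in X$, the function $h_y=\langle y,\sigma\rangle$ has excess $\Gamma(h_y)=(1-c_y)\,d\,p$.*

**Proof:** By Lemma 2,
$$\int_Sh_y\,d\mu-c(\partial S)=\sum_{F\in\partial S}\big(\langle y,\nu_F\rangle-c_{x_F}d\big)\,|F|.$$
If $x_F\ne y$, the term is nonpositive, by (3) and $c_{x_F}\ge\delta$. If $x_F=y$, it is at most $(1-c_y)d|F|$. Hence the sum is at most $(1-c_y)dp$. Equality holds for the half-space $S=\{\omega:\langle y,\omega\rangle>0\}$. □

The excess of $h_y$ thus depends on $c_y$ and on no other coefficient. It remains to turn it into an extreme flow.

We add vertices $z$, called *hubs*, each equipped with a bounded measurable function $w_z\ge0$ on $\mathbb R^d$. Put $D_z=\int w_z\,d\mu$ and $D=\sum_zD_z$. We also add $s$ and $t$, and the following edges:

- an edge of capacity $\int_Cw_z\,d\mu$ between each hub $z$ and each cell $C$;
- an edge of capacity $D_z$ between each hub $z$ and $t$;
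- a parametric edge between $s$ and each hub $z$;
- an edge of capacity $D$ between $s$ and $t$.

Finally, we divide all fixed capacities by $D$.

**Lemma 4** *This network is normalized. Given an extreme setting $\xi$, put $\eta_z=1$ if $\xi_z=\infty$ and $\eta_z=-1$ otherwise, and let $h=\sum_z\eta_zw_z$. If $\int h\,d\mu=0$, then*
$$f(\xi)=2-\Gamma(h)/D.$$

**Proof:** We compute with the capacities before division by $D$. The edge $(s,t)$ gives $f\ge D$, and the cut around $t$ gives $f\le2D$.

Consider a minimum cut for $\xi$. The hubs with $\eta_z=1$ lie on the side of $s$. A hub with $\eta_z=-1$ may be placed on the side of $t$, because its edge to $t$ has as much capacity as all its other edges together. Such a cut is determined by the set $S$ of cells on the side of $s$. Its capacity is
$$D+\sum_{\eta_z=1}\Big(D_z+\int_{\mathbb R^d\setminus S}w_z\,d\mu\Big)+\sum_{\eta_z=-1}\int_Sw_z\,d\mu+c(\partial S),$$
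which equals
$$D+2\sum_{\eta_z=1}D_z-\int_Sh\,d\mu+c(\partial S).$$
The condition $\int h\,d\mu=0$ gives $\sum_{\eta_z=1}D_z=D/2$. Minimizing over $S$ yields $2D-\Gamma(h)$. □

### 3.2 Extreme flows on a code

A vector $x\in\{\pm1\}^k$ is *balanced* if its coordinates sum to zero. We write $\xi^x$ for the extreme setting that is $\infty$ where $x$ is $1$, and $0$ elsewhere.

**Theorem 1** *Let $k$ be even and $0<\alpha\le1/2$. Let $X\subseteq\{\pm1\}^k$ be a nonempty set of balanced vectors whose pairwise Hamming distances lie in $[\alpha k,(1-\alpha)k]$. For any numbers*
$$a_x\in\Big[0,\frac{\alpha}{2\sqrt k}\Big],\qquad x\in X,$$
*there is a normalized network with $k$ parametric edges such that $f(\xi^x)=2-a_x$ for every $x\in X$.*

**Proof:** Condition (3) holds with $d=k$ and $\delta=1-2\alpha$. Set $c_x=1-a_x/p$. By (4), we have $a_x/p\le2\alpha$, so $c_x\in[\delta,1]$.

Take $k$ hubs, with $w_l=1+\sigma_l$ for $l=1,\dots,k$. Then $D=k$. For $y\in X$, the setting $\xi^y$ gives
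$$h=\sum_ly_l(1+\sigma_l)=h_y,$$
because $y$ is balanced. This function has mean zero. Lemmas 3 and 4 now give $f(\xi^y)=2-(1-c_y)p=2-a_y$. □

Let $H$ denote the binary entropy function.

**Corollary 1** *If $k$ is even and $0<\varepsilon\le1/(8\sqrt k)$, then*
$$B(k,\varepsilon)\ \ge\ \frac{2^{\,(1-H(4\varepsilon\sqrt k))\,k}}{2(k+1)}.$$
*In particular, $B(k,\varepsilon)\ge2^{(1-o(1))k}$ whenever $\varepsilon=o(1/\sqrt k)$.*

**Proof:** Put $\alpha=4\varepsilon\sqrt k$ and choose $X$ greedily among the balanced vectors, of which there are at least $2^k/(k+1)$. Each chosen vector $x$ excludes those at distance less than $\alpha k$ from $x$ or from $-x$. This excludes at most $2\cdot2^{H(\alpha)k}$ vectors, so $|X|$ is at least the stated bound.

For $U\subseteq X$, apply Theorem 1 with $a_x=0$ on $U$ and $a_x=2\varepsilon$ elsewhere. Lemma 1, with $\theta=2$, completes the proof. The asymptotic statement extends to odd $k$ by monotonicity. □

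Together with (1), this gives $B(k,\varepsilon)=2^{(1+o(1))k}$ throughout the range $2^{-k}\le\varepsilon=o(1/\sqrt k)$.

### 3.3 Numerical example: four parametric capacities

Take $k=4$ and the three orthogonal vectors
$$x^1=(+,+,-,-),\qquad x^2=(+,-,+,-),\qquad x^3=(+,-,-,+).$$
The cell graph is a cube, whose vertices are the sign patterns of $(\langle x^i,\omega\rangle)_{i\le3}$. Here $p=5/32$, and by symmetry each facet has weight $5/128$. Lemma 2 gives the integrals of $\sigma_l$ over the cells.

After multiplying the normalized capacities by $512$, the network is as follows.

- The four cube edges in direction $i$ have a common capacity $\kappa_i\in[0,20]$, which we choose freely.
- The four hubs correspond to the corners $(+++)$, $(+--)$, $(-+-)$ and $(--+)$. A hub is joined to the cube vertices at distance $0,1,2,3$ from its corner with capacities $31,21,11,1$.
- Each hub is joined to $t$ with capacity $128$, and the edge $(s,t)$ has capacity $512$.

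Consider the setting $\xi^{x^1}$. The cut that places the first two hubs and the face $(+,*,*)$ with $s$ has capacity
$$512+2\cdot128+4\cdot(21+11+11+1)+4\kappa_1=944+4\kappa_1.$$
Theorem 1 shows that this cut is minimum, whatever $\kappa_2$ and $\kappa_3$ are. For instance, $\kappa=(20,5,12)$ gives the three extreme flows $1024$, $964$ and $992$.

## 4 On larger errors

### 4.1 The general bound

In Theorem 1, each cell receives $d$ contributions of equal size with independent signs. Their sum is of order $\sqrt d$, while their total capacity is of order $d$. This ratio limits the error to $1/\sqrt d$.

To tolerate a larger error, we group the coordinates into $m$ blocks and let the hubs supply the sum over a whole block. The ratio becomes $1/\sqrt m$, and each block can have about $\log(k/m)$ coordinates.

**Theorem 2** *There is an absolute constant $c>0$ such that, whenever $1/\sqrt k\le\varepsilon\le1/288$,*
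$$B(k,\varepsilon)\ \ge\ \tfrac12\,(2\varepsilon^2k)^{c/\varepsilon^2}.$$

**Proof:** Set
$$m=\big\lfloor(288\varepsilon)^{-2}\big\rfloor,\qquad b=\Big\lfloor\log_3\frac k{18m}\Big\rfloor,\qquad d=mb,\qquad L=\lceil8\sqrt b\,\rceil.$$
The hypotheses give $m\ge1$ and
$$m\ge\tfrac12(288\varepsilon)^{-2},\qquad b\ge\log_3\frac{k}{54m}\ge\log_3(1536\,\varepsilon^2k)\ge1. \tag{5}$$
In particular, $L\le9\sqrt b$.

*The hyperplanes.* Fix $x\in\{\pm1\}^d$. By Hoeffding's inequality, at most a fraction $2e^{-d/8}$ of the vectors $y\in\{\pm1\}^d$ satisfy $|\langle x,y\rangle|>d/2$. A greedy choice therefore gives a set $X$ satisfying (3) with $\delta=1/2$ and
$$|X|\ge\tfrac12e^{d/8}. \tag{6}$$
Given $U\subseteq X$, put $c_x=1$ for $x\in U$ and $c_x=1/2$ otherwise.

*The hubs.* Split the $d$ coordinates into $m$ blocks of size $b$. Write $v^{(i)}$ for block $i$ of a vector $v$. For every block $i$ and every $\tau\in\{\pm1\}^b$, create $2L$ hubs, each with the function
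$$w(\omega)=\begin{cases}1/2&\text{if }\sigma^{(i)}(\omega)=\tau,\\0&\text{otherwise.}\end{cases}$$
Then $D=mL$. The number of hubs, and so of parametric edges, is
$$2Lm2^b\le18m\sqrt b\,2^b\le18m\,3^b\le k.$$

*The settings.* Let $T(u)=\max(-L,\min(L,u))$. For $y\in X$, define an extreme setting $\zeta^y$ as follows. Among the $2L$ hubs associated with $(i,\tau)$, the first $L+T(\langle y^{(i)},\tau\rangle)$ receive capacity $\infty$, and the others receive $0$. This setting does not depend on $U$. The function that Lemma 4 associates with it is
$$\tilde h_y=\sum_{i=1}^mT(Z_i),\qquad\text{where }Z_i=\langle y^{(i)},\sigma^{(i)}\rangle.$$
The variables $Z_i$ are independent and symmetric, so $\tilde h_y$ has mean zero.

*The truncation error.* We compare $\tilde h_y$ with $h_y=\sum_iZ_i$. Each $Z_i$ is a sum of $b$ independent uniform signs, so $\mathbb E Z_i^4\le3b^2$. Moreover,
$$|Z_i-T(Z_i)|=\max(0,|Z_i|-L)\le\frac{Z_i^2}{4L}.$$
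The variables $Z_i-T(Z_i)$ are independent and have mean zero. Hence
$$\mathbb E\,(h_y-\tilde h_y)^2\le m\,\frac{3b^2}{16L^2}\le\frac{3d}{1024}\le\frac d{256}.$$
The integral of a function of mean zero over any set is at most half its $L^1$ norm in absolute value. Thus $\big|\int_S(h_y-\tilde h_y)\,d\mu\big|\le\sqrt d/32$ for every $S$, and
$$|\Gamma(\tilde h_y)-\Gamma(h_y)|\le\sqrt d/32. \tag{7}$$

*The gap.* By Lemma 3 and (4), we have $\Gamma(h_y)=0$ for $y\in U$, and $\Gamma(h_y)=dp/2\ge\sqrt d/8$ for $y\in X\setminus U$. Put $\theta=2-\sqrt d/(32D)$. Lemma 4 and (7) give
$$f(\zeta^y)\ge\theta\quad(y\in U),\qquad f(\zeta^y)\le\theta-\frac{\sqrt d}{16D}\quad(y\in X\setminus U).$$
By the choice of $m$,
$$\frac{\sqrt d}{16D}\ge\frac{\sqrt{mb}}{144\,m\sqrt b}=\frac1{144\sqrt m}\ge2\varepsilon.$$
Since $U$ is arbitrary, the settings $\zeta^y$ are distinct, and Lemma 1 gives $B(k,\varepsilon)\ge|X|$. By (5) and (6), the theorem holds with $c=1/(16\cdot288^2\ln3)$. □

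**Corollary 2** *If $\varepsilon\le1/288$ and $k\ge\varepsilon^{-4}$, then $B(k,\varepsilon)\ge\frac12k^{c/(2\varepsilon^2)}$. Consequently, there are no function $g$ and constant $A$ such that $B(k,\varepsilon)\le g(\varepsilon)k^A$ for all $k$ and $\varepsilon$.*

**Proof:** In this range, $\varepsilon^2k\ge\sqrt k$. For the second statement, fix $\varepsilon\le 1/288$ with $c/(2\varepsilon^2)>A$ and let $k$ grow. □

Randomization changes these bounds by at most a constant factor. Suppose that each query is answered correctly with probability at least $2/3$, and choose $U$ uniformly in Lemma 1. By Fano's inequality, the encoding carries at least $1-H(1/3)$ bits about each of the $|\Lambda|$ independent membership bits. Its length is therefore at least $(1-H(1/3))|\Lambda|$.

### 4.2 Application: cut sparsifiers

The next statement places no restriction on how the sparsifier is obtained. Compared with [6], it removes the contraction hypothesis and raises the exponent from $\tilde\Omega(1/\varepsilon)$ to $\Omega(1/\varepsilon^2)$, for general networks.

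**Corollary 3** *There is an absolute constant $c'>0$ with the following property. For every fixed $\varepsilon\le1/576$ and all sufficiently large $K$, some undirected network with $K$ terminals has no cut sparsifier of quality $1+\varepsilon$ with fewer than $K^{c'/\varepsilon^2}$ vertices.*

**Proof:** Suppose that $n$ vertices always suffice, and let $k=\lfloor K/2\rfloor-1$. Take a normalized network with $k$ parametric edges. Remove these edges, and declare their ends, together with $s$ and $t$, to be terminals. Add isolated terminals to reach $K$.

The extreme flow $f(\xi)$ is the smallest terminal cut value among the bipartitions that separate $s$ from $t$ and split no edge with $\xi_l=\infty$. Putting the parametric edges back into a sparsifier therefore preserves all extreme flows within a factor $1+\varepsilon$.

In the sparsifier, merge parallel fixed edges and lower every fixed capacity above $4$ to $4$. This changes no extreme flow. Then round each fixed capacity up to a multiple of $\varepsilon/n^2$. Each extreme flow increases by at most $\varepsilon\le\varepsilon f(\xi)$.

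The result is a $2\varepsilon$-summary of $O(n^2\log(n/\varepsilon))$ bits. Corollary 2, applied with error $2\varepsilon$, gives the claim. □

### 4.3 On the generalization to simultaneous flows

So far, one flow uses the network at a time. We now consider $k$ commodities that share the capacities. The source of commodity $l$ is a vertex of degree one, attached by the parametric edge $e_l$. Let $\Phi(\xi)$ be the largest total amount of fractional flow that the commodities can send simultaneously.

Flows of different commodities do not cancel. As a result, an arrangement gives an exponential bound already at constant error.

**Theorem 3** *For every $0<\gamma<1/2$ there is $c_\gamma>0$ such that, for all sufficiently large $k$, some set $\Lambda$ of at least $2^{c_\gamma k}$ extreme settings has the following property. For every $U\subseteq\Lambda$, there is an undirected network with $k$ commodities in which $\Phi\le1$ for all settings, and*
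$$\Phi=1\ \text{ on }U,\qquad\Phi\le\tfrac12+\gamma\ \text{ on }\Lambda\setminus U.$$
*Hence approximating $\Phi$ within any fixed factor smaller than $2$ requires $2^{\Omega(k)}$ bits.*

**Proof:** Let $Q=\lceil2e/\gamma\rceil$, let $M\ge4/\gamma$ be an even integer, and let $m=\lfloor k/(QM^Q)\rfloor$. We assume $m\ge2$. We build a network in which all flow values are $m$ times those stated. Unused commodities are given isolated sinks.

By the Chernoff bound, a random word of $\{1,\dots,Q\}^m$ agrees with a fixed word in at least $\gamma m$ positions with probability at most $(e/(\gamma Q))^{\gamma m}\le2^{-\gamma m}$. So there is a set $X$ of at least $2^{\gamma m}$ words, any two of which agree in at most $\gamma m$ positions. Fix $U\subseteq X$.

*The cells.* Write the points of $\mathbb R^{m\times Q}$ as matrices $\omega=(\omega_{j,i})$. For $x\in X$ and $r\in\{\pm1\}^m$ with $r_1=1$, let
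$$u_{x,r}(\omega)=\sum_{j=1}^mr_j\,\omega_{j,x_j}.$$
The *walls of type $(x,r)$* are the hyperplanes on which $u_{x,r}$ is a multiple of $1/M$. We also take the coordinate walls $\omega_{j,i}\in\mathbb Z$. Walls of different types are distinct.

This arrangement is periodic. Modulo $\mathbb Z^{m\times Q}$, it has finitely many cells and facets, which we take as vertices and edges.

A facet $F$ of type $(x,r)$ has weight $|F|=\mathrm{area}(F)/\sqrt m$. Consider a segment of length $\ell$ in the coordinate direction $(j,i)$, starting at a uniform point of the torus. It crosses $F$ on average $\ell|F|$ times if $i=x_j$, and almost surely never otherwise. Taking $\ell=1$ and $i=x_j$ shows that the weights of the facets of each type $(x,r)$ sum to $M$.

We give $F$ the capacity $m|F|/2$ if $x\in U$, and $\gamma m|F|/2$ otherwise. Facets of coordinate walls have capacity $m$.

*The commodities.* For each row $j$ and each $a\in(\mathbb Z/M\mathbb Z)^Q$, add a *port* $(j,a)$. Its region in the torus is
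$$R_{j,a}=\{\omega:\lfloor M\omega_{j,i}\rfloor\equiv a_i \pmod M\text{ for all }i\}.$$
Join it to each cell $C$ with capacity $2\,\mathrm{vol}(C\cap R_{j,a})$, omitting edges of capacity zero. The port edges have total capacity $2m$.

Commodity $(j,i,a)$ enters through its parametric edge at the port $(j,a)$. Its sink is the port $(j,a')$, where $a'$ is obtained by adding $M/2$ to coordinate $i$ of $a$. Every path of this commodity uses at least two port edges, so $\Phi\le m$.

The setting associated with $y\in X$ gives capacity $\infty$ to the commodities with $i=y_j$, and $0$ to the others.

*The case $y\in U$.* For each $j$, send one unit of flow as follows. Choose $\omega$ uniformly in the torus and enter its cell from the corresponding port of row $j$. Follow the segment of length $1/2$ in direction $(j,y_j)$, and leave through the port of row $j$ containing its end.

Both ends of the segment are uniform, so the port capacities are respected. A coordinate facet carries at most $m$. A facet $F$ of type $(x,r)$ carries $|F|/2$ times the number of positions where $x$ and $y$ agree. This number is $m$ when $x=y\in U$, and at most $\gamma m$ otherwise. The flow is therefore feasible, and $\Phi=m$.

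*The case $y\notin U$.* Assign length $1/2$ to every port edge, and length $2/(M2^{m-1})$ to every facet whose type is $(y,r)$ for some $r$. All other edges have length zero. The sum of capacity times length over the fixed edges is
$$m+2^{m-1}\cdot M\cdot\frac{\gamma m}2\cdot\frac2{M2^{m-1}}=(1+\gamma)m. \tag{8}$$

Consider a simple path of a commodity $(j,y_j,a)$. If it visits a third port, it uses at least four port edges and has length at least $2$.

Otherwise, it consists of two port edges and a path of cells. Choose an interior point of the first cell in the region of the first port, and likewise for the last cell and the last port. Lift the path to $\mathbb R^{m\times Q}$, and let $\Delta$ be the difference between the two lifted points. By the definition of the regions,
$$|\Delta_{j,y_j}|\ge\frac12-\frac1M.$$
For each $r$, the path crosses at least $M|u_{y,r}(\Delta)|-1$ facets of type $(y,r)$.

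The average of $|u_{y,r}(\Delta)|$ over the vectors with $r_1=1$ equals its average over all sign vectors. Conditioning on $r_j$ and applying Jensen's inequality, this average is at least $|\Delta_{j,y_j}|$. The path therefore has length at least
$$1+2|\Delta_{j,y_j}|-\frac2M\ \ge\ 2-\frac4M\ \ge\ 2-\gamma.$$
With (8), this gives $\Phi\le(1+\gamma)m/(2-\gamma)\le(\frac12+\gamma)m$.

Dividing the capacities by $m$ proves the first statement. For a fixed factor $q<2$, choose $\gamma$ with $q(\frac12+\gamma)<1$. An approximation within $q$ then determines $U$, as in Lemma 1. □

## 5 Conclusion

The table of $2^k$ extreme flows of [5] is close to the shortest possible description of a parametric maximum flow, and it remains so under any relative error $o(1/\sqrt k)$. For a small fixed error, a description needs at least $k^{\Omega(1/\varepsilon^2)}$ bits. The polynomial bounds in $k$ and $1/\varepsilon$ known for planar and quasi-bipartite networks therefore do not extend to general undirected networks.

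Our networks have many more vertices than parametric edges. This cannot be avoided, because edge sparsification [4] gives a summary of $\tilde O(n/\varepsilon^2+k)$ bits for a network on $n$ vertices.

We have not proved a matching upper bound for errors larger than $1/\sqrt k$. In particular, we do not know whether $B(k,\varepsilon)$ is polynomial in $k$ for each fixed $\varepsilon$. Theorem 3 shows that a proof of such a bound would have to use a property of single flows that simultaneous flows lack.
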